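\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\allowdisplaybreaks

\begin{document}
\title{The Exact Price of Concavity and of Single-Step Certificates in Wasserstein Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein robust training has a concave inner maximization when the dual variable exceeds the curvature of the loss. This condition is commonly taken to confine the method to small perturbations. Replacing the maximization by one ascent step also leaves an error floor in existing guarantees. This paper measures both sacrifices against the best measurable classifier, for every data distribution and every transport budget. For the squared Euclidean cost and $K$ classes, the curvature condition costs exactly a factor $(2-2/K)^2$ in budget, and exactly $2-2/K$ if the classifier may reject. For two classes it therefore costs nothing. The value reached by a single ascent step is itself a robustness certificate once the dual variable is multiplied by $5/3$. The optimal such factor among deterministic first-order attacks is found for every number of steps. Consequently, single-step descent-ascent over a sufficiently rich convex family of smooth models has a global guarantee, in both centralized and federated form. Its limiting risk at budget $\rho$ is at most the optimal risk at budget $5\rho/3$ for two classes, and at budget $3\rho$ for any number of classes. For an arbitrary norm, the price of smoothness is determined within a factor of four by martingale type. It is $\Theta(\log d)$ for the $\ell_\infty$ norm, where one signed-gradient step attains this order.
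\end{abstract}

\section{Introduction}
A deployed classifier must tolerate inputs moved by an adversary, as well as test data that have drifted from the training data. Wasserstein distributionally robust optimization addresses both by minimizing the worst risk within a transport budget. By duality \cite{bm}, the learner must maximize, for each sample, the loss minus $\gamma$ times the cost of moving that sample. This maximization is nonconcave in general, and it recurs at every iteration.

Two shortcuts make the approach practical. Sinha et al.\ \cite{sinha} observed that the maximization is concave if $\gamma$ exceeds a threshold set by the smoothness of the loss. They offered this as a method for moderate levels of robustness. Sadeghi et al.\ \cite{source} learn $\gamma$ jointly with the model subject to the same threshold, replace the maximization by one ascent step, and distribute the computation over workers. Their guarantee is approximate stationarity, with a floor that persists as the iterations grow. Neither work compares the result with the best classifier available without these shortcuts.

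The concern is real, since training against single-step attacks \cite{fgsm} can fail abruptly \cite{wong,andr}. Controlling curvature helps in practice \cite{cure} and yields certificates \cite{singla}. Later analyses bound the dual variable or the robust risk of a given loss \cite{azizian,le,chu}. They do not determine how much robustness is lost by admitting only models of low curvature.

A separate literature studies the best classifier among all measurable ones. Its risk is an optimal transport value \cite{bhagoji,pydi,gjk}, and for hard perturbation radii an optimal decision boundary can be chosen with some regularity \cite{bungert}. Lipschitz constraints are known to cost no classification accuracy \cite{bethune}. To our knowledge, this literature addresses neither the curvature threshold nor truncated attacks.

This paper connects the two lines of work. Its contributions are as follows.
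\begin{itemize}
\item The price of the curvature threshold is determined exactly for every number of classes (Theorem~\ref{th:price}). For two classes the threshold loses nothing at any budget.
\item The value of a truncated attack is shown to be an \emph{upper} bound on a robust loss. The best factor in this bound is found for every number of steps (Theorem~\ref{th:steps}).
\item The price is determined within a factor of four for every norm (Theorem~\ref{th:norm}).
\item A version of the single-step federated algorithm of \cite{source} is shown to compete with all measurable classifiers, with no error floor and a budget factor independent of the data (Theorem~\ref{th:train}).
\end{itemize}

Several known tools are used. Lemma~\ref{le:insert} is a form of Ilmanen's insertion lemma \cite{ilmanen,bernard,krystof}, and Lemma~\ref{le:trade} is a form of Lasry--Lions regularization \cite{ll}. The curvature range $[-(K-1)\gamma,\gamma]$ used below is familiar from barycenter potentials \cite{ac}. For general norms we use Pisier's construction \cite{pisier}, combined with insertion as in \cite{johanis}. The attack is the optimized gradient method \cite{kf}, and its optimality rests on Drori's lower bound \cite{drori}.

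Section~\ref{s:problem} formulates the question. Sections~\ref{s:price}--\ref{s:norm} treat curvature, truncated attacks, and general norms. Section~\ref{s:fed} covers training, and Section~\ref{s:end} concludes. Proofs are collected in the Appendix.

\emph{Notation.} We write $t_+=\max\{t,0\}$, and $e_j$ is the $j$th coordinate vector. The norm $\|\cdot\|$ on $\R^d$ has dual $\|\cdot\|_*$. It is Euclidean in Sections~\ref{s:price} and \ref{s:steps}.

\section{Problem Statement}\label{s:problem}
Let $P$ be any distribution, empirical or not, of a feature $x\in\R^d$ and a label $y\in\{1,\dots,K\}$, where $K\ge2$. A \emph{model} is a Borel map $p:\R^d\to[0,1]^K$ with $\sum_yp_y\le1$. It predicts $y$ with probability $p_y(x)$ and rejects with the remaining probability. Rejection counts as an error, so the loss on label $y$ is $\ell_y=1-p_y$. A model is \emph{normalized} if it never rejects. Other losses are discussed in Remark~\ref{re:loss}.

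Moving $(x,y)$ to $(\zeta,y)$ costs $\|\zeta-x\|^2$, and labels cannot be changed. With $W$ the resulting optimal transport cost, set
\[
R(p;\rho)=\sup_{Q:\,W(Q,P)\le\rho}\E_Q[\ell_y(x)],\qquad R^*(\rho)=\inf_pR(p;\rho).
\]
Normalized models suffice for $R^*$, because replacing a rejection by a guess never hurts. A factor $C$ in the budget $\rho$ is a factor $\sqrt C$ in perturbation radius.

For a function $\ell$ and $\gamma>0$, define the surrogate
\begin{equation}\label{eq:sur}
\ell^\gamma(x)=\sup_\zeta\ \ell(\zeta)-\gamma\|\zeta-x\|^2 .
\end{equation}
The following duality is standard \cite{bm}. A short proof covering Borel models is in Appendix~\ref{a:tools}.

\begin{proposition}\label{pr:dual}
For every model and every $\rho>0$, we have $R(p;\rho)=\inf_{\gamma>0}\{\gamma\rho+\E_P[\ell_y^\gamma(x)]\}$.
\end{proposition}

Put $\delta_hu(x)=\frac12[u(x+h)+u(x-h)]-u(x)$. Call $u$ \emph{$a$-semiconcave} if always $\delta_hu\le a\|h\|^2$, and \emph{$b$-semiconvex} if always $\delta_hu\ge-b\|h\|^2$. Infima preserve the first property and suprema preserve the second. Let $\C(a,b)$ consist of the locally bounded functions with both. Such functions are differentiable and satisfy
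\begin{equation}\label{eq:taylor}
-b\|h\|^2\le u(x+h)-u(x)-\nabla u(x)^\top h\le a\|h\|^2 .
\end{equation}
Indeed, locally bounded midpoint convex functions are convex. Adding a large quadratic thus makes both $u$ and $-u$ convex, which gives differentiability. Restricting to a line then gives \eqref{eq:taylor}.

For the Euclidean norm, $\ell\in\C(\gamma,\gamma)$ means that $\nabla\ell$ is $L$-Lipschitz with $\gamma\ge L/2$. This is the threshold of \cite{sinha,source}, and it makes \eqref{eq:sur} a concave problem. Concavity also holds on $\C(\gamma,\beta\gamma)$ for any $\beta>0$. The best value that the restricted formulation can offer is therefore
\begin{equation}\label{eq:V}
V_\beta(\rho)=\inf\big\{\gamma\rho+\E_P[\ell_y^\gamma(x)]:\ \gamma>0,\ p\text{ a model with all }\ell_y\in\C(\gamma,\beta\gamma)\big\}.
\end{equation}
Let $V^{\rm nor}$ denote $V_1$ restricted to normalized models. Requiring $\gamma>L/2$ strictly would not change these infima, since $\ell^\gamma$ is nonincreasing in $\gamma$.

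\begin{definition}
The \emph{price} of $V\in\{V_\beta,V^{\rm nor}\}$ is the infimum of the numbers $C$ such that $V(\rho)\le R^*(C\rho)$ for all $P$ and all $\rho>0$.
\end{definition}

\section{The Price of a Concave Inner Maximization}\label{s:price}
For a fixed model, a large budget calls for a small $\gamma$, which the threshold may forbid. Once the model is optimized too, this conflict costs only a constant factor.

\begin{theorem}\label{th:price}
Let $0<\beta\le K-1$ and $\pi_\beta=(1-1/K)(1+1/\beta)$.
\begin{enumerate}
\item For every model $p$ and every $\gamma>0$, there is a model $\tilde p$ whose losses satisfy, with $a=\pi_\beta\gamma$,
\begin{equation}\label{eq:twin}
\tilde\ell_y\in\C(a,\beta a),\qquad \tilde\ell_y^{\,a}(x)\le\ell_y^\gamma(x)\quad\text{for all }x,y .
\end{equation}
\item The price of $V_\beta$ equals $\pi_\beta$ in every dimension. In particular, the price of $V_1$ is $2-2/K$.
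\item The price of $V^{\rm nor}$ is at most $(2-2/K)^2$, with equality when $d\ge K$.
\end{enumerate}
Hence $V_{K-1}=R^*$ for every $P$, and $V^{\rm nor}=R^*$ when $K=2$.
\end{theorem}

The proof is in Appendix~\ref{a:price}. With many classes, a reject output halves the price, even though each rejection is charged as an error.

For two classes a converse holds. Every model allowed by the threshold is essentially the only optimum for some distribution.

\begin{proposition}\label{pr:conv}
Let $K=2$, and let $u\in\C(\gamma,\gamma)$ take values in $[0,1]$. There is a $P$ for which $(u,1-u)$ minimizes $\E_P[\ell_y^\gamma(x)]$ over all models, and every minimizer differs from it by a constant vector.
\end{proposition}

\begin{remark}[Other losses]\label{re:loss}
Let $\ell\ge0$ be any loss whose surrogate $\ell^\gamma$ is finite somewhere. Lemma~\ref{le:trade} gives a majorant $\tilde\ell\ge\ell$ satisfying \eqref{eq:twin} with $a=(1+1/\beta)\gamma$. For cross-entropy, the numbers $e^{-\tilde\ell_y}$ sum to at most one. The majorant is then the cross-entropy of a classifier with one extra output.
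\end{remark}

\begin{remark}[An explicit optimum]\label{re:lp}
For $K=2$ and samples $(x_i,y_i)_{i\le N}$, consider the linear program (cf.\ \cite{pydi,gjk})
\[
\min_{\gamma,\,a_i\ge0}\ \gamma\rho+\frac1N\sum_ia_i\quad\text{s.t.}\quad a_i+a_j+\tfrac\gamma2\|x_i-x_j\|^2\ge1\ \text{ whenever }y_i\ne y_j .
\]
Testing \eqref{eq:sur} at midpoints shows that its value is at most $R^*(\rho)$. From a solution, form
\[
g(\zeta)=\min\Big\{1,\ \min_{j:\,y_j=2}a_j+\tfrac\gamma2\|\zeta-x_j\|^2\Big\},\qquad p_1=g^\gamma,\quad p_2=1-p_1 .
\]
The function $g(\zeta)-\gamma\|\zeta-x\|^2-\gamma\|x\|^2$ is jointly concave, so $p_1\in\C(\gamma,\gamma)$. We also have $p_1(x)\le a_j+\gamma\|x-x_j\|^2$ when $y_j=2$, and $p_1(x)\ge1-a_i-\gamma\|x-x_i\|^2$ when $y_i=1$. This smooth model thus attains $R^*(\rho)$. Evaluating it is a convex program of size polynomial in $N$ and $d$.
\end{remark}

\section{Certificates from a Few Ascent Steps}\label{s:steps}
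Fix $x$ and $\ell\in\C(\gamma,\beta\gamma)$. The objective $\psi(\zeta)=\ell(\zeta)-\gamma\|\zeta-x\|^2$ is concave, and its gradient is $\Lambda$-Lipschitz with $\Lambda=2(1+\beta)\gamma$. Any attack gives a lower bound on $\ell^\gamma(x)$. A suitable attack also gives an upper bound on the surrogate at a slightly larger dual variable.

For $T\ge1$, define positive numbers by
\[
\tau_0=1,\qquad\tau_i^2-\tau_i=\tau_{i-1}^2\ \ (1\le i<T),\qquad\tau_T^2-\tau_T=2\tau_{T-1}^2 .
\]
Induction gives $\tau_i\ge(i+2)/2$, and so $\tau_T^2-1\ge(T+1)^2/2$. Starting from $\zeta_0=\xi_0=x$, the method of \cite{kf} iterates
\begin{equation}\label{eq:ogm}
g_i=\frac{\nabla\psi(\zeta_i)}\Lambda,\qquad \xi_{i+1}=\xi_i+2\tau_ig_i,\qquad
\zeta_{i+1}=\Big(1-\frac1{\tau_{i+1}}\Big)(\zeta_i+g_i)+\frac{\xi_{i+1}}{\tau_{i+1}} .
\end{equation}
For $T=1$ we have $\tau_1=2$, and \eqref{eq:ogm} is the single ascent step of \cite{source} with step size $3/(2\Lambda)$.

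\begin{theorem}\label{th:steps}
Let $D_{T,\beta}=(\tau_T^2+\beta)/(\tau_T^2-1)$.
\begin{enumerate}
\item With $D=D_{T,\beta}$, every $\ell\in\C(\gamma,\beta\gamma)$ satisfies
\begin{equation}\label{eq:sandwich}
\ell^{D\gamma}(x)\le\psi(\zeta_T)\le\ell^\gamma(x).
\end{equation}
\item Let $d\ge T+2$ and $0<D'<D_{T,\beta}$. Consider any deterministic attack that evaluates $(\ell,\nabla\ell)$ at $T$ adaptively chosen points, beginning with $x$, and returns a point $\zeta$. Then $\psi(\zeta)<\ell^{D'\gamma}(x)$ for some $[0,1]$-valued $\ell\in\C(\gamma,\beta\gamma)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:steps}. The case $T=\beta=1$ is worth stating separately. For any model whose losses have $2\gamma$-Lipschitz gradients,
\[
R(p;\rho)\le\frac53\gamma\rho+\E_P\big[\ell_y(\zeta)-\gamma\|\zeta-x\|^2\big],\qquad\zeta=x+\frac3{8\gamma}\nabla\ell_y(x).
\]
Thus the single-step training objective is a certificate, with no additive error. No deterministic attack using one gradient, taken at $x$, allows a constant below $5/3$. To see this, take the loss from part 2, let $P$ be a point mass, and let $\rho$ be the squared displacement of a near-maximizer in $\ell^{D'\gamma}(x)$.

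\section{Beyond the Euclidean Norm}\label{s:norm}
Squared $\ell_q$ costs are proposed in \cite{source}, and the experiments there use $\ell_\infty$ attacks. For a general norm, smoothness need not make \eqref{eq:sur} concave, but it still makes one step a certificate.

A \emph{dyadic martingale} is a finite sum $M=\sum_i\varepsilon_ih_i$. Here the $\varepsilon_i$ are independent uniform signs, and the vector $h_i$ depends only on earlier signs. Write $[M]=\sum_i\E\|h_i\|^2$. The squared martingale type-2 constant $\kappa$ of the norm is the least number such that $\E\|M\|^2\le\kappa[M]$ for all such $M$.

\begin{theorem}\label{th:norm}
For every norm and every $K\ge2$, the price of $V_1$ lies between $(\kappa+1)/2$ and $2\kappa$. Moreover, let $\ell\in\C(\gamma,\gamma)$ and $g=\nabla\ell(x)$, and let $s$ be a unit vector with $g^\top s=\|g\|_*$. Then the point
\begin{equation}\label{eq:fgsm}
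\zeta=x+\frac{\|g\|_*}{4\gamma}\,s
\end{equation}
satisfies \eqref{eq:sandwich} with $D=3$.
\end{theorem}

The proof is in Appendix~\ref{a:norm}. If $\kappa=1$, two-step martingales give the parallelogram law. So only Euclidean norms have price one.

For $\ell_q$ with $1\le q\le2$, comparison with $\ell_2$ and the choice $h_i=e_i$ give $\kappa=d^{2/q-1}$. For $2\le q<\infty$, the function $\|\cdot\|_q^2$ is $(q-1)$-semiconcave \cite{bcl}, so $\kappa\le q-1$. For $\ell_\infty$ and $d\ge3$,
\[
\lfloor\log_2d\rfloor\le\kappa\le2e\ln d .
\]
The upper bound follows by comparison with $q=2\ln d$. The lower bound holds because $\ell_1^n$ embeds isometrically in $\ell_\infty^{2^n}$. For this norm, \eqref{eq:fgsm} is a signed-gradient step of length $\|g\|_1/(4\gamma)$.

\section{Robust Federated Learning with Truncated Attacks}\label{s:fed}
Suppose that $J$ workers sample from distributions $P_1,\dots,P_J$, and let $P$ be their average. The case $J=1$ is centralized training. By convexity of $W$, the ball $\{Q:W(Q,P)\le\rho\}$ contains the summed ambiguity set $\{Q:\sum_jW(Q,P_j)\le J\rho\}$ of \cite{source}.

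Two settings are treated together:
\begin{itemize}
\item the Euclidean norm, with $0<\beta\le K-1$, attack \eqref{eq:ogm}, and $(\pi,D)=(\pi_\beta,D_{T,\beta})$;
\item an arbitrary norm, with $\beta=1$, attack \eqref{eq:fgsm}, and $(\pi,D)=(2\kappa,3)$.
\end{itemize}

\begin{assumption}\label{as}
The model is $p_y(x;\theta)=\langle\theta_y,\phi(x)\rangle$, where $\phi$ is a measurable map into the unit ball of a separable Hilbert space. The pair $\bar\theta=(\theta,\gamma)$ ranges over a closed convex set $\bar\Theta$. On this set, $\gamma\ge\gamma_{\min}>0$, and $p(\cdot;\theta)$ is a model with losses in $\C(\gamma,\beta\gamma)$.
\end{assumption}

These requirements are linear inequalities in $\bar\theta$. Hence the set of all pairs satisfying them is itself closed and convex.

\medskip\noindent\textbf{Algorithm 1.} Start from $\bar\theta^1\in\bar\Theta$. For $t=1,\dots,n$:
\begin{enumerate}
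\item Each worker draws a fresh sample $(x,y)$ and attacks $\ell_y(\cdot;\theta^t)$ with dual variable $\gamma^t$, obtaining $\zeta$.
\item Holding $\zeta$ fixed, it sends the gradient of the affine function
$\bar\theta\mapsto\ell_y(\zeta;\theta)+\gamma(D\rho-\|\zeta-x\|^2)$.
\item The server averages the gradients, takes a descent step of size $\alpha$, and projects onto $\bar\Theta$.
\end{enumerate}
Return the average $\hat p$ of the models $p(\cdot;\theta^t)$, $t\le n$.
\medskip

With one ascent step, this is the federated iteration of \cite{source} with three changes. The feasible set ties curvature to $\gamma$, the budget is multiplied by $D$, and the iterates are averaged.

\begin{theorem}\label{th:train}
Under Assumption~\ref{as}, let $G^2=1+\max\{D\rho,1/\gamma_{\min}\}^2$ and $\alpha=1/(G\sqrt n)$. Then
\begin{equation}\label{eq:oracle}
\E R(\hat p;\rho)\le\inf_{\bar\theta\in\bar\Theta}\Big\{\gamma D\rho+\E_P[\ell_y^\gamma(x;\theta)]+\frac{G\,(1+\|\bar\theta-\bar\theta^1\|^2)}{2\sqrt n}\Big\},
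\end{equation}
where the last norm is the Hilbert norm. Suppose further that $\phi$ represents every smooth compactly supported function, as the feature map of a Sobolev space of order greater than $d/2$ does. Take the largest $\bar\Theta$, with $\gamma_{\min}=n^{-1/4}$ and $\bar\theta^1=(0,1)$. Then, for all $P_1,\dots,P_J$ and all $\rho>0$,
\begin{equation}\label{eq:global}
\limsup_{n\to\infty}\ \E R(\hat p;\rho)\le R^*(\pi D\rho).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{a:train}. Choosing $\beta=\min\{\tau_T,K-1\}$ in the Euclidean case gives the following factors $\pi D$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Norm and classes & Steps & Budget factor\\\hline
Euclidean, $K=2$ & $1$ & $5/3$\\
Euclidean, $K\ge3$ & $1$ & $3(1-1/K)$\\
Euclidean, $K\le\tau_T+1$ & $T$ & $1+K/(\tau_T^2-1)\le1+2K/(T+1)^2$\\
Euclidean, $K\ge\tau_T+1$ & $T$ & $(1-1/K)(\tau_T+1)/(\tau_T-1)$\\
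$\ell_\infty$, any $K$, $d\ge3$ & $1$ & at most $12e\ln d$\\\hline
\end{tabular}
\end{center}

\section{Conclusions}\label{s:end}
The curvature threshold does not by itself confine Wasserstein robust learning to small perturbations. For the Euclidean cost, it is free with two classes and has an exact price below four with any number of classes. Truncating the attack costs another explicit factor in budget and leaves no error floor.

Three limitations remain. First, the Euclidean factors $\pi$ and $D$ are each sharp, but their product is proved only as an upper bound for training. Second, the benchmark is nonparametric. Outside Remark~\ref{re:lp}, we do not claim that the smooth models are small, and we do not claim that the projection in Algorithm~1 is efficient. Third, the price for cross-entropy without an extra output is left open.

\appendices
\section{Duality and Two Regularization Lemmas}\label{a:tools}
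\begin{proof}[Proof of Proposition~\ref{pr:dual}]
Integrating $\ell_y(\zeta)\le\ell_y^\gamma(x)+\gamma\|\zeta-x\|^2$ over couplings gives ``$\le$''. The function $R(p;\cdot)$ is concave and nondecreasing, so it has a supergradient $\lambda\ge0$ at $\rho$. Fix $\gamma>\lambda$ and $\epsilon>0$.

The supremum \eqref{eq:sur} is over continuous functions of $x$, so it equals the supremum over a countable subfamily. Hence there is a measurable $\epsilon$-maximizer $\zeta(x,y)$. Its mean cost $\rho'$ is finite, and
\[
\E_P[\ell_y^\gamma]-\epsilon\le R(p;\rho')-\gamma\rho'\le R(p;\rho)-\lambda\rho .
\]
Let $\epsilon\downarrow0$ and $\gamma\downarrow\lambda$.
\end{proof}

If $v$ is $b$-semiconvex, averaging over one sign at a time gives, for every dyadic martingale $M$,
\begin{equation}\label{eq:mart}
\E\,v(x+M)\ge v(x)-b[M].
\end{equation}

\begin{lemma}\label{le:insert}
For any norm, let $v\le u$ be locally bounded, with $v$ $b$-semiconvex and $u$ $a$-semiconcave. Then
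\[
w(x)=\inf_M\big\{\E\,u(x+M)+b[M]\big\}
\]
belongs to $\C(a,b)$ and satisfies $v\le w\le u$.
\end{lemma}
\begin{proof}
Taking $M=0$ gives $w\le u$, and \eqref{eq:mart} gives $w\ge v$. As an infimum of $a$-semiconcave functions, $w$ is $a$-semiconcave. Given $M_+$ and $M_-$, the martingale $M=\varepsilon_0h+M_{\varepsilon_0}$ has $[M]=\|h\|^2+\frac12([M_+]+[M_-])$. Optimizing over $M_\pm$ gives $w(x)\le\frac12[w(x+h)+w(x-h)]+b\|h\|^2$.
\end{proof}

\begin{lemma}\label{le:trade}
Let the norm be Euclidean. Let $\ell\ge0$ be $b_0$-semiconvex, where $b_0=\infty$ imposes no condition, and suppose $\ell^\gamma$ is finite somewhere. For $a>\gamma$, define $1/b=1/b_0+1/\gamma-1/a$. Then some $\tilde\ell\in\C(a,b)$ satisfies $\tilde\ell\ge\ell$ and $\tilde\ell^{\,a}\le\ell^\gamma$.
\end{lemma}
\begin{proof}
Put $1/c=1/\gamma-1/a$, $v=\ell^c$, and $u(x)=\inf_z\{\ell^\gamma(z)+a\|x-z\|^2\}$. Cauchy--Schwarz gives $\gamma\|\zeta-z\|^2\le c\|\zeta-x\|^2+a\|x-z\|^2$. Hence $0\le\ell\le v\le u$. Also, $u$ is $a$-semiconcave and locally bounded.

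For any $\zeta$, test the suprema defining $v(x\pm h)$ at $\zeta\pm\lambda h$. This yields
\[
\tfrac12[v(x+h)+v(x-h)]\ge\ell(\zeta)-c\|\zeta-x\|^2-\big(b_0\lambda^2+c(1-\lambda)^2\big)\|h\|^2 .
\]
The last coefficient has minimum $b$, with $\lambda=0$ when $b_0=\infty$. So $v$ is $b$-semiconvex. Take $\tilde\ell$ from Lemma~\ref{le:insert}. The inequality $\tilde\ell\le u$ is equivalent to $\tilde\ell^{\,a}\le\ell^\gamma$.
\end{proof}

\section{Proofs of Theorem~\ref{th:price} and Proposition~\ref{pr:conv}}\label{a:price}
\subsection{Upper bounds}
Borel functions $\ell_1,\dots,\ell_K$ are the losses of a model exactly when
\begin{equation}\label{eq:feas}
\ell_y\le1\ \text{ for all }y,\qquad\textstyle\sum_y\ell_y\ge K-1 .
\end{equation}
We modify the given losses in three steps, each of which preserves \eqref{eq:feas}.

\emph{Step 1.} Replace $\ell_y$ by $\inf_z\{\ell_y^\gamma(z)+\gamma\|\cdot-z\|^2\}$. This function lies between $\ell_y$ and $1$, is $\gamma$-semiconcave, and has the same surrogate at $\gamma$.

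\emph{Step 2.} For $y=1,\dots,K$ in turn, let $v=K-1-\sum_{y'\ne y}\ell_{y'}$, using the current losses. All of them are $\gamma$-semiconcave, so $v$ is $(K-1)\gamma$-semiconvex. Also $v\le\ell_y$. Replace $\ell_y$ by the function that Lemma~\ref{le:insert} inserts between $v$ and $\ell_y$. Afterwards all losses lie in $\C(\gamma,(K-1)\gamma)$, and no surrogate has increased. This proves \eqref{eq:twin} for $\beta=K-1$.

\emph{Step 3.} If $\beta<K-1$, apply Lemma~\ref{le:trade} to each loss, with $b_0=(K-1)\gamma$ and $a=\pi_\beta\gamma>\gamma$. Then
\[
\frac1b=\frac K{(K-1)\gamma}-\frac1a=\frac1{\beta a}.
\]
Since $\ell_y\le\tilde\ell_y\le\ell_y^\gamma\le1$, condition \eqref{eq:feas} persists. This proves part 1.

By \eqref{eq:twin}, $V_\beta(\rho)\le\gamma\pi_\beta\rho+\E_P[\ell_y^\gamma]$ for every $p$ and $\gamma$. Proposition~\ref{pr:dual} now gives $V_\beta(\rho)\le R^*(\pi_\beta\rho)$.

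For normalized models, take $\tilde p$ with $\beta=1$, and set $\hat p_y=\tilde p_y+(1-\sum_{y'}\tilde p_{y'})/K\ge\tilde p_y$. The absolute values of the coefficients of $\tilde p_1,\dots,\tilde p_K$ in $\hat p_y$ sum to $2-2/K=\pi_1$. Hence $\hat p$ satisfies \eqref{eq:twin} with $\beta=1$ and $a=\pi_1^2\gamma$, and $V^{\rm nor}(\rho)\le R^*(\pi_1^2\rho)$. The final identities in the theorem follow because $V\ge R^*$ by Proposition~\ref{pr:dual}.

\subsection{Lower bound with rejection}
Let $y$ be uniform. Given $y=1$, let $x=\pm e_1$ with equal probability, and otherwise let $x=0$. Take any feasible pair in \eqref{eq:V}, and put $s=1/(1+\beta)$. Moving $\pm e_1$ to $\pm se_1$ and using semiconvexity gives
\[
\tfrac12[\ell_1^\gamma(e_1)+\ell_1^\gamma(-e_1)]\ge\ell_1(0)-\gamma\big(\beta s^2+(1-s)^2\big)=\ell_1(0)-\frac{\gamma\beta}{1+\beta}.
\]
With \eqref{eq:feas}, this shows that $V_\beta(\rho)\ge1-1/K$ at $\rho=\beta/(K(1+\beta))$.

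Now write $t=|x_1|$, and take $p_1=(2t-t^2)_+$ and $p_y=(1/K-t^2)_+$ for $y\ge2$. When all entries are positive, their sum is $1-K(t-1/K)^2$. In the other cases the sum is plainly at most one, so $p$ is a model.

At $\gamma=1$, its surrogate is $0$ on samples with label $1$, and at most $1-1/K$ on the others. Thus $R^*(C\rho)\le C\rho+(1-1/K)^2$. The inequality $V_\beta(\rho)\le R^*(C\rho)$ forces $C\rho\ge(1-1/K)/K$, which is $C\ge\pi_\beta$.

\subsection{Lower bound without rejection}
Let $d\ge K$, $0<\epsilon<1$, and $\omega=1/(K-\epsilon)$. Let $x$ be uniform on $\{\pm e_1,\dots,\pm e_K\}$. Given $x=\pm e_j$, label $j$ has probability $(1-\epsilon)\omega$, and every other label has probability $\omega$. Put $q_y=1-\ell_y^\gamma$. The objective in \eqref{eq:V} equals $\gamma\rho+1-\omega\,\E A(x)$, where
\[
A(x)=\sum_{y\ne j}q_y(x)+(1-\epsilon)q_j(x)\qquad\text{for }x=\pm e_j .
\]

Suppose $p$ is normalized and its entries lie in $\C(\gamma,\gamma)$. With $t=\epsilon/(2(1-\epsilon))$, we have $x=\epsilon\,(x/2)+(1-\epsilon)(1+t)x$. Therefore
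\begin{align*}
A(x)&\le1-p_j(x)+(1-\epsilon)\big[p_j((1+t)x)+\gamma t^2\big]\\
&\le1-\epsilon\,p_j(x/2)+\gamma\big[\epsilon/4+2(1-\epsilon)t^2\big],
\end{align*}
where the second line uses the upper bound in \eqref{eq:taylor} at $x$.

Semiconvexity gives $\frac12[p_j(e_j/2)+p_j(-e_j/2)]\ge p_j(0)-\gamma/4$. Normalization gives $\sum_jp_j(0)=1$. Averaging yields
\[
\E A\le1-\frac\epsilon K+\frac{\gamma\epsilon}{2(1-\epsilon)} .
\]
Since $\omega(1-\epsilon/K)=1/K$, we obtain $V^{\rm nor}(\rho)\ge1-1/K$ at $\rho=\omega\epsilon/(2(1-\epsilon))$.

For comparison, let $\gamma=K/(2(K-1)^2)$ and $S_y=\{\pm e_j:j\le K,\ j\ne y\}$, and define
\[
p_y(x)=\Big(\frac1{K-1}-\gamma\,{\rm dist}(x,S_y)^2\Big)_+ .
\]
If some entry vanishes, the sum is at most one. Otherwise choose nearest points $z_y\in S_y$. They cannot all lie on one axis, so at least $K-1$ pairs of them are at squared distance $2$. Hence
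\[
\sum_y\|x-z_y\|^2\ge\frac1K\sum_{y<y'}\|z_y-z_{y'}\|^2\ge\frac{2(K-1)}K ,
\]
and again $\sum_yp_y\le\frac K{K-1}-\frac1{K-1}=1$.

For this model $A\ge1$ at every sample, so $R^*(C\rho)\le\gamma C\rho+1-\omega$. The inequality $V^{\rm nor}(\rho)\le R^*(C\rho)$ forces $\gamma C\rho\ge\omega-1/K=\omega\epsilon/K$. That is, $C\ge(1-\epsilon)(2-2/K)^2$. Letting $\epsilon\downarrow0$ completes the proof of Theorem~\ref{th:price}.

\subsection{Proof of Proposition~\ref{pr:conv}}
Let $p=(u,1-u)$. Draw a standard Gaussian $m$ and an independent uniform label $y$, and put $x=m+\nabla p_y(m)/(2\gamma)$. The gradient is bounded, by \eqref{eq:taylor} and the boundedness of $u$. Testing \eqref{eq:sur} at $m$ shows that every model has expected surrogate at least $\frac12-\gamma\E\|x-m\|^2$. For $p$, the point $m$ is stationary for a concave objective, so equality holds.

Any minimizer $q$ must also attain equality. So, for almost every $m$, we have $q_1(m)+q_2(m)=1$ and
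\[
q_y(\zeta)\ge q_y(m)+\nabla p_y(m)^\top(\zeta-m)-\gamma\|\zeta-m\|^2\quad\text{for all }\zeta,y .
\]
The constraint $q_1+q_2\le1$ supplies the matching upper bounds. Thus $f=q_y-p_y$ satisfies $|f(\zeta)-f(m)|\le2\gamma\|\zeta-m\|^2$ for all $\zeta$ and a dense set of $m$. Letting $m$ approach $(\zeta+\zeta')/2$ gives $|f(\zeta)-f(\zeta')|\le\gamma\|\zeta-\zeta'\|^2$. Hence $f$ is constant.

\section{Proof of Theorem~\ref{th:steps}}\label{a:steps}
\subsection{The certificate}
The right inequality in \eqref{eq:sandwich} is immediate. For the left one, we run the potential argument of \cite{park} against an arbitrary point $z$ instead of a maximizer. The resulting constant $\tau_T^2-1$ also appears for composite problems in \cite{optista}.

Let $f=\psi/\Lambda$, which is concave with a $1$-Lipschitz gradient. It satisfies the standard inequality
\[
f(z')\le f(\zeta)+\nabla f(\zeta)^\top(z'-\zeta)-\tfrac12\|\nabla f(z')-\nabla f(\zeta)\|^2 .
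\]
Write $z^+=z+\nabla f(z)$ and $F(z)=f(z)+\frac12\|\nabla f(z)\|^2$. At $\zeta=\zeta_i$, the inequality becomes
\[
F(z')\le f(\zeta_i)-\tfrac12\|g_i\|^2+g_i^\top(z'^+-\zeta_i).
\]
Add this for $z'=\zeta_{i-1}$ with weight $\tau_i-1$, and for $z'=z$ with weight $1$. The first weight is zero when $i=0$. Since $\tau_i\zeta_i=(\tau_i-1)\zeta_{i-1}^++\xi_i$, we get, for $0\le i\le T$,
\begin{equation}\label{eq:step}
(\tau_i-1)F(\zeta_{i-1})+F(z)\le\tau_i\big[f(\zeta_i)-\tfrac12\|g_i\|^2\big]+g_i^\top(z^+-\xi_i).
\end{equation}

Set $\tau_{-1}=0$ and
\[
E_i=2\tau_{i-1}^2\big[F(z)-F(\zeta_{i-1})\big]+\tfrac12\|\xi_i-z^+\|^2 .
\]
For $i<T$, multiply \eqref{eq:step} by $2\tau_i$. Using $\tau_i^2-\tau_i=\tau_{i-1}^2$ and $\xi_{i+1}=\xi_i+2\tau_ig_i$, the result is exactly $E_{i+1}\le E_i$.

For $i=T$, multiply \eqref{eq:step} by $\tau_T$, and use
$\tau_Tg_T^\top(z^+-\xi_T)-\frac12\tau_T^2\|g_T\|^2\le\frac12\|z^+-\xi_T\|^2$. This gives
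\[
\tau_T^2\,[F(z)-f(\zeta_T)]\le E_T\le E_0=\tfrac12\|z^+-x\|^2 .
\]
By Cauchy--Schwarz,
\[
f(z)-f(\zeta_T)\le\frac{(\|z-x\|+\|\nabla f(z)\|)^2}{2\tau_T^2}-\frac{\|\nabla f(z)\|^2}2\le\frac{\|z-x\|^2}{2(\tau_T^2-1)} .
\]
Finally, $\Lambda/(2(\tau_T^2-1))=(D-1)\gamma$. So $\ell(z)-D\gamma\|z-x\|^2\le\psi(\zeta_T)$ for every $z$, as required.

\subsection{Optimality}
We use the following result of Drori \cite{drori}. Let $d\ge T+2$ and $r>0$. Consider convex functions $f$ on $\R^d$ that have a $\Lambda$-Lipschitz gradient and a minimizer within distance $r$ of the starting point. For every deterministic method making $T$ calls to $(f,\nabla f)$, the supremum of $f(\text{output})-\min f$ over these functions is at least $\Lambda r^2/(2\tau_T^2)$.

By translation and scaling, take $x=0$ and $\gamma=1$. Suppose an attack achieves $\psi(\zeta)\ge\ell^{D'}(0)$ on all $[0,1]$-valued members of $\C(1,\beta)$, where $D'<D$. We may assume $D'\ge1$. Fix $\epsilon\in(0,1)$ with $D''=D'/(1-\epsilon)<D$.

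For $f$ as above, set $w(\zeta)=\|\zeta\|^2-f(\zeta)+f(0)$, which lies in $\C(1,\beta)$. With $m=\max\{r,\|\zeta\|\}$, we have $\|\nabla w(\zeta)\|\le2\Lambda m$ and $|w(\zeta)|\le2\Lambda m^2$.

To make the loss bounded, let $\chi_0:\R\to[0,1]$ be smooth, zero on $(-\infty,0]$, and one on $[1,\infty)$. For $\eta>0$, put
\[
r_0=(4\Lambda)^{-1/2},\qquad r=r_0e^{-1/\eta},\qquad\chi(\zeta)=\chi_0\big(\eta\ln(r_0/\|\zeta\|)\big),\qquad\ell=\tfrac12+(1-\epsilon)\chi w .
\]
Here $\chi=1$ on the ball of radius $r$, and $\chi=0$ outside the ball of radius $r_0$. So $\ell$ takes values in $[0,1]$.

Between the two radii, $\|\nabla\chi\|=O(\eta/\|\zeta\|)$ and $\|\nabla^2\chi\|=O(\eta/\|\zeta\|^2)$. Hence $\nabla^2(\chi w)=\chi\nabla^2w+O(\Lambda\eta)$ almost everywhere. For $\eta$ small enough, independently of $f$, it follows that $\ell\in\C(1,\beta)$.

The attack on $\ell$ can be run with $T$ calls to $(f,\nabla f)$, the first of which supplies $f(0)$. Its output $\zeta$ satisfies
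\[
(1-\epsilon)\chi(\zeta)w(\zeta)-\|\zeta\|^2\ge(1-\epsilon)w(z)-D'\|z\|^2\qquad\text{for }\|z\|\le r .
\]
Taking $z=0$ shows that $w(\zeta)\ge0$. The left side is therefore at most $(1-\epsilon)(w(\zeta)-\|\zeta\|^2)$. It follows that $f(\zeta)\le f(z)+(D''-1)\|z\|^2$.

Choose $z=(1-\tau_T^{-2})z^*$, where $z^*$ minimizes $f$ and $\|z^*\|\le r$. Then
\[
f(\zeta)-\min f\le r^2\Big[\frac\Lambda{2\tau_T^4}+(D''-1)(1-\tau_T^{-2})^2\Big].
\]
With $D$ in place of $D''$, the bracket equals $\Lambda/(2\tau_T^2)$. Since $D''<D$, this contradicts Drori's bound.

\section{Proof of Theorem~\ref{th:norm}}\label{a:norm}
\emph{Upper bound.} Following \cite{pisier}, put $\Omega(x)=\sup_M\{\E\|x+M\|^2-\kappa[M]\}$. Taking $M=0$ gives $\Omega(x)\ge\|x\|^2$. Applying the definition of $\kappa$ to $\varepsilon_0(x+M)$ gives $\Omega(x)\le\kappa\|x\|^2$. Concatenating martingales as in Lemma~\ref{le:insert} shows that $\Omega$ is $\kappa$-semiconcave.

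For each loss $\ell$ of a given model, define
\[
v(x)=\sup_\zeta\{\ell(\zeta)-2\gamma\Omega(x-\zeta)\},\qquad u(x)=\inf_z\{\ell^\gamma(z)+2\gamma\Omega(x-z)\}.
\]
Since $\|\zeta-z\|^2\le2\Omega(x-\zeta)+2\Omega(x-z)$, we have $\ell\le v\le u\le1$. Lemma~\ref{le:insert} gives $\tilde\ell\in\C(2\kappa\gamma,2\kappa\gamma)$ between $v$ and $u$. It satisfies $\tilde\ell(x)\le\ell^\gamma(z)+2\kappa\gamma\|x-z\|^2$ for all $x,z$. So \eqref{eq:feas} holds, and \eqref{eq:twin} holds with $\beta=1$ and $a=2\kappa\gamma$. The price is therefore at most $2\kappa$.

\emph{Lower bound.} Take a dyadic martingale with $m=\E\|M\|^2=\kappa'[M]>0$, and let $\lambda=1+1/\kappa'$. Let $(x,y)$ be $(\lambda M,1)$ or $(0,2)$, each with probability $\frac12$. For any feasible pair in $V_1$, moving $\lambda M$ to $M$ and applying \eqref{eq:mart} gives
\[
\E\,\ell_1^\gamma(\lambda M)\ge\ell_1(0)-\gamma[M]-\gamma(\lambda-1)^2m=\ell_1(0)-\gamma\lambda m/\kappa' .
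\]
As $\ell_1(0)+\ell_2(0)\ge1$, we get $V_1(\rho)\ge\frac12$ at $\rho=\lambda m/(2\kappa')$.

Next choose $\gamma>0$ so that $\gamma\|\lambda M\|^2\le2$ always. Let $p_1(x)=\min\{1,\gamma\|x\|^2\}$ and $p_2=1-p_1$, with the other entries zero. Then $\ell_2^\gamma(0)=0$. Since $\|\zeta\|^2+\|\zeta-x\|^2\ge\|x\|^2/2$, we also have $\ell_1^\gamma(\lambda M)\le1-\gamma\|\lambda M\|^2/2$. Hence
\[
R^*(C\rho)\le\tfrac12+\gamma\big(C\rho-\lambda^2m/4\big).
\]
This forces $C\ge\lambda\kappa'/2=(\kappa'+1)/2$. Take the supremum over $M$.

\emph{One step.} The lower bound in \eqref{eq:taylor} gives $\psi(\zeta)\ge\ell(x)+\|g\|_*^2/(8\gamma)$ at the point \eqref{eq:fgsm}. The upper bound gives
\[
\ell^{3\gamma}(x)\le\ell(x)+\sup_{t\ge0}\big(t\|g\|_*-2\gamma t^2\big)=\ell(x)+\|g\|_*^2/(8\gamma).
\]

\section{Proof of Theorem~\ref{th:train}}\label{a:train}
Let $\Psi_t$ be the average of the workers' affine functions in round $t$. By \eqref{eq:sandwich}, each attack has $\psi(\zeta)\ge0$. Hence $\|\zeta-x\|^2\le1/\gamma_{\min}$ and $\|\nabla\Psi_t\|\le G$.

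For $\bar\theta\in\bar\Theta$, nonexpansiveness of the projection gives
\[
\|\bar\theta^{t+1}-\bar\theta\|^2\le\|\bar\theta^t-\bar\theta\|^2-2\alpha\big[\Psi_t(\bar\theta^t)-\Psi_t(\bar\theta)\big]+\alpha^2G^2 .
\]
Summing yields the usual regret bound \cite{zinkevich},
\[
\frac1n\sum_t\Psi_t(\bar\theta^t)\le\frac1n\sum_t\Psi_t(\bar\theta)+\frac{G\,(1+\|\bar\theta-\bar\theta^1\|^2)}{2\sqrt n}.
\]
The samples of round $t$ are independent of $\bar\theta^t$. So \eqref{eq:sandwich} and Proposition~\ref{pr:dual} give
\[
\E\big[\Psi_t(\bar\theta^t)\,\big|\,\bar\theta^t\big]\ge D\gamma^t\rho+\E_P\big[\ell_y^{D\gamma^t}(x;\theta^t)\big]\ge R(p(\cdot;\theta^t);\rho).
\]
By \eqref{eq:sur}, $\E\Psi_t(\bar\theta)\le\gamma D\rho+\E_P[\ell_y^\gamma(x;\theta)]$. Since $R(\cdot;\rho)$ is convex, \eqref{eq:oracle} follows.

To prove \eqref{eq:global}, fix a model $p$ and numbers $\gamma,\epsilon>0$. Choose a ball $B$ with $P(x\notin B)\le\epsilon$, and set $p$ to zero at all points farther than $\gamma^{-1/2}$ from $B$. The surrogates on $B$ are unchanged, so their mean grows by at most $\epsilon$.

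Now construct $\tilde p$ as in Appendix~\ref{a:price} or \ref{a:norm}. We claim that it has compact support. Only Step 2 of Appendix~\ref{a:price} can lower a loss. In that step, if $u\ge0$ equals $1$ within distance $b^{-1/2}$ of $x$, Markov's inequality gives
\[
\E\,u(x+M)\ge1-b\,\E\|M\|^2=1-b[M].
\]
So the inserted function also equals $1$ at $x$, which proves the claim.

Convolve $\tilde p$ with a smooth probability density of sufficiently small compact support. This preserves \eqref{eq:feas} and the curvature bounds, and changes every loss by at most $\epsilon$. The result is represented by some $\theta$ that does not depend on $n$, and $(\theta,\pi\gamma)\in\bar\Theta$ for all large $n$. Since $G/\sqrt n\to0$, inequalities \eqref{eq:oracle} and \eqref{eq:twin} give
\[
\limsup_n\ \E R(\hat p;\rho)\le\gamma\,\pi D\rho+\E_P[\ell_y^\gamma(x)]+2\epsilon ,
\]
where $\ell_y$ are the losses of the original $p$. Take the infimum over $\epsilon$, $\gamma$ and $p$, and apply Proposition~\ref{pr:dual}.

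\end{document}
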